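\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathscr{Z}_n}
\newcommand{\Xb}{\overline X_n}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}

\begin{center}
\LARGE \textsc{Ordering-Free Inference by a Coupling Argument}

\bigskip
\normalsize Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}\footnotesize
\textsc{Abstract.} This paper gives a short proof of the main theorem of Song (2016), on the asymptotic validity of tests that aggregate random subsamples of data with an unknown dependence ordering. One coupling between sampling with and without replacement handles both the M-type and the U-type statistic, for every admissible subsample size. No higher-order moment inequality for dependent data is needed. For the M-type statistic, the original conclusions are obtained with one dependence assumption removed. For the U-type statistic, the original statement turns out to be incorrect. This paper derives the limit law under the original dependence and moment assumptions, and from it a necessary and sufficient condition for the test to be valid.

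\medskip
\noindent\textsc{Key words.} Randomized Subsampling; Local Dependence; Martingale Coupling; Sampling without Replacement

\medskip
\noindent\textsc{JEL Classification: C01, C12}
\end{quote}

\section{Introduction}

A researcher with a large cross-section often suspects that the observations are dependent but cannot say which ones depend on which. For this situation, \citet{Song} proposed testing a hypothesis on the mean by drawing $R_n$ random subsamples of size $b_n$ and aggregating either their means (the M-type statistic) or their U-statistics (the U-type statistic). His main result, Theorem 2.1, states that both statistics have pivotal limits given the data, and that critical values simulated from further subsamples yield the correct asymptotic size.

Given the data, the subsamples are i.i.d., so the difficulty lies in controlling a single subsample when $b_n$ may be large. The original proof does this by averaging over the data and the subsample together. It takes six lemmas in the appendix and two more in the supplement, including a recursive moment inequality of the Doukhan--Portal type and case analyses of covariance sums over triples and quadruples.

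This paper instead fixes the data and standardizes them by their sample mean and covariance. A subsample is then coupled with $b_n$ draws with replacement, in such a way that its sum is the conditional expectation of their sum. Jensen's inequality gives the moment bounds, and Pythagoras' identity shows that the two sums are close. Only calculations with independent variables remain. The dependence in the data enters through Chebyshev's inequality for the sample mean and covariance.

The original statement needs some repair. It omits the provisos that $R_n\to\infty$, which its proof uses, and that $b_n\ge2$ for the U-type statistic. With these provisos, this paper proves the M-type part as stated, and under weaker assumptions. The U-type part is false as stated, for two main reasons. The asymptotic variance is $2(b_n-1)/(db_n)$ rather than one, where $d$ is the dimension of an observation, and the assumptions allow a bias that can drive the rejection probability to one. This paper keeps those assumptions and finds the actual limit. Each original conclusion then follows in exactly the cases where it is true.
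\medskip

\noindent\textbf{Literature Review:} The closest work is \citet{Leung}, who gives a simpler analysis of the special cases $b_n=1$ for the M-type statistic and $b_n=2$ for the U-type statistic, assuming that the sample mean is $\sqrt n$-consistent. His U-type statistic has the correct scale for $b_n=2$. The insight that dependence matters mainly through the convergence rate of the sample mean is his, and it is used here. In those two cases a subsample is one draw or one pair, so the difficulty with growing $b_n$ does not arise. (The comparison is with the published version of that paper, not its 2017 draft.) More recently, \citet{Lunde} obtains Berry--Esseen bounds for the t-statistic of a single subsample in network models.

The coupling is not new. It underlies the convex comparison of \citet[Theorem 4]{Hoeffding} and is made explicit by \citet{LP}; see also \citet{BPS}. Proving a finite-population central limit theorem by a mean-square comparison with independent sampling goes back to \citet{Hajek}. This paper's contribution is to see that this one coupling, applied also to the quadratic statistic, replaces the moment calculations behind Song's theorem, and to correct the theorem. The coupling is proved below, and no result of \citet{Song} or \citet{Leung} is used.
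\medskip

\noindent\textbf{Organization of the Paper:} Section 2 states the theorem. Section 3 shows by examples that the changes to the original statement cannot be avoided. Section 4 concludes, and the appendix contains the complete proof.

\section{Randomized Subsampling Inference on the Mean}

\subsection{The Basic Set-Up}

The setting is that of \citet{Song}. The observations $X_i=X_{i,n}\in\mathbf R^d$, $i\in[n]=\{1,\dots,n\}$, satisfy $\E[X_i|\mathcal C_n]=\mu_0$ for a nonrandom $\mu_0$ and a $\sigma$-field $\mathcal C_n$ of common shocks. Let $\Z=\sigma(X_1,\dots,X_n)\vee\mathcal C_n$ and
\[
\Xb=\frac1n\sum_{i=1}^nX_i,\qquad
\hat\Sigma=\frac1n\sum_{i=1}^n(X_i-\Xb)(X_i-\Xb)'.
\]
We write $R=R_n$ and $b=b_n\le n$. Statistics are defined arbitrarily when $\hat\Sigma$ is singular, an event whose probability will be shown to vanish.

\subsection{The Two Statistics}

Let $\bpi=(\pi_1,\dots,\pi_R)$ consist of i.i.d. uniform permutations of $[n]$, independent of $\Z$, and put $A_r=\{\pi_r(1),\dots,\pi_r(b)\}$. Define
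\begin{align*}
S_{M,n}(\mu;\bpi)&=\frac1{dRb}\Big\|\sum_{r=1}^R\sum_{i\in A_r}\hat\Sigma^{-1/2}(X_i-\mu)\Big\|^2,\\
S_{U,n}(\mu;\bpi)&=\frac1{db\sqrt R}\sum_{r=1}^R\ \sum_{i,j\in A_r:\,i\ne j}(X_i-\mu)'\hat\Sigma^{-1}(X_j-\mu).
\end{align*}
The test statistics at the true mean are
\[
T_{M,n}=S_{M,n}(\mu_0;\bpi)-\frac{Rb}{n},\qquad
T_{U,n}=S_{U,n}(\mu_0;\bpi)-\frac{\sqrt R\,(b-1)}{n}.
\]
With $L$ further independent copies $\bpi_1,\dots,\bpi_L$ of $\bpi$, the critical value for $\tau\in\{M,U\}$ is
\begin{equation}\label{crit}
c_{\tau,\alpha}=\inf\Big\{c\in\mathbf R:\frac1L\sum_{l=1}^L1\{S_{\tau,n}(\Xb;\bpi_l)>c\}\le\alpha\Big\}.
\end{equation}
Song restricts the infimum to $c>0$; the effect of this is described in Section 3.2. For $\tau=M$, his display has the hypothesized mean in place of $\Xb$, while his text uses $\Xb$. The proof below covers both.

\subsection{The Local Dependence Measure}

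For disjoint nonempty $B_1,B_2\subset[n]$, let $c_n(B_1,B_2)$ be the largest absolute conditional correlation, given $\mathcal C_n$, between a monomial of degree at most eight in the entries of $(X_i)_{i\in B_1}$ and one in the entries of $(X_i)_{i\in B_2}$. Undefined correlations count as zero. Let $c_n(B)$ be the minimum of $c_n(B_1,B_2)$ over the partitions of $B$ into two nonempty sets. For $k\ge2$, Song's coefficient $\lambda_n(k)$ is the average of $c_n(B)$ over all $k$-element sets $B\subset[n]$. We write
\[
\bar\lambda_n(k)=\E[\lambda_n(k)],\qquad \rho_n=n^{-1}+\bar\lambda_n(2).
\]

\subsection{Asymptotic Theory}

\subsubsection{Asymptotic Validity}

The following are Song's three assumptions. The constants $C,c>0$ do not depend on $n$.

\begin{assumption}\label{aM}
M-(i) $Rb\rho_n\to0$.

M-(ii) $b^k\lambda_n(k)\le C$ for $2\le k\le4$.
\end{assumption}

\begin{assumption}\label{aU}
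U-(i) $Rb^2\{\bar\lambda_n(4)+n^{-1}(\bar\lambda_n(3)+\bar\lambda_n(2))+n^{-2}\}\to0$.

U-(ii) $b^k\lambda_n(k)\le C$ for $2\le k\le8$.
\end{assumption}

\begin{assumption}\label{amom}
(i) $\max_i\E[\|X_i\|^8|\mathcal C_n]<C$.

(ii) The eigenvalues of $\Sigma_n=n^{-1}\sum_i\E[(X_i-\mu_0)(X_i-\mu_0)'|\mathcal C_n]$ exceed $c$.
\end{assumption}

Let $G_0$ be the CDF of $\chi^2_d/d$, let $\Phi$ be the standard normal CDF, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Define
\[
\sigma_n^2=\frac{2(b-1)}{db},\qquad
\beta_n=\frac{\sqrt R\,(b-1)}{d}\,(\Xb-\mu_0)'\hat\Sigma^{-1}(\Xb-\mu_0).
\]
Note that $\beta_n\ge0$, and that $1/d\le\sigma_n^2\le2/d$ when $b\ge2$.

\begin{theorem}\label{main}
Suppose that Assumption \ref{amom} holds, and let $\alpha\in(0,1)$.

\noindent (i) If M-(i) holds and $Rb\to\infty$, then, as $n,L\to\infty$,
\[
\sup_t\big|P\{T_{M,n}\le t|\Z\}-G_0(t)\big|\to_P0
\quad\text{and}\quad P\{T_{M,n}>c_{M,\alpha}\}\to\alpha.
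\]

\noindent (ii) If Assumption \ref{aU} holds, $R\to\infty$ and $b\ge2$, then, as $n,L\to\infty$,
\begin{gather}
\sup_t\big|P\{T_{U,n}\le t|\Z\}-\Phi((t-\beta_n)/\sigma_n)\big|\to_P0,\label{law}\\
P\{T_{U,n}>c_{U,\alpha}\}=1-\E[\Phi(z_\alpha-\beta_n/\sigma_n)]+o(1).\label{size}
\end{gather}
Consequently, each of the two statements
\begin{equation}\label{valid}
\sup_t\big|P\{T_{U,n}/\sigma_n\le t|\Z\}-\Phi(t)\big|\to_P0,
\qquad P\{T_{U,n}>c_{U,\alpha}\}\to\alpha
\end{equation}
holds if and only if $\beta_n\to_P0$. In particular, both hold if $\sqrt R\,b\,\bar\lambda_n(2)\to0$.
\end{theorem}

\subsubsection{Discussion}

Part (i) is Song's Theorem 2.1(i) without M-(ii), and it allows $R$ to stay bounded if $b\to\infty$. His Theorem 2.1(ii) asserts \eqref{valid} with $\sigma_n$ replaced by one and with no condition on $\beta_n$. By \eqref{law}, his distributional claim is true precisely when $\beta_n\to_P0$ and $\sigma_n\to1$. By \eqref{size}, his claim about size is true precisely when $\beta_n\to_P0$.

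Whenever $\bar\lambda_n(2)=O(1/n)$, the sufficient condition $\sqrt R\,b\,\bar\lambda_n(2)\to0$ already follows from U-(i). The test is therefore valid in Song's leading examples, namely dependency graphs of bounded degree and weakly dependent random fields. The proof uses U-(ii) only for $k=2$.

\section{Counterexamples}

\subsection{Data Generating Process}

Let $d=1$ and let $\mathcal C_n$ be trivial. Divide $[n]$ into clusters of size $m$. All observations in a cluster equal the same fair random sign, and the signs of different clusters are independent. Then $\mu_0=0$, $\Sigma_n=1$, $\hat\Sigma=1-\Xb^2$, and Assumption \ref{amom} holds. Since $c_n(B)=0$ unless $B$ lies within one cluster,
\[
\lambda_n(k)\le(m/n)^{k-1},
\]
and $\lambda_n(k)=0$ when $m=1$.

\subsection{Results}

\subsubsection{The Provisos on $R$ and $b$}
Take $m=1$ and $R=1$. Assumptions \ref{aM} and \ref{aU} hold for bounded $b$. If $b=1$, then $T_{M,n}\to_P1$ and $T_{U,n}=0$. If $b=2$, then $T_{U,n}$ takes at most two values given the data. The claimed limits fail in each case.

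\subsubsection{The Scale}
Take $m=1$, $R=n$ and $b=\lfloor n^{1/3}\rfloor$, the tuning of Song's simulations. Assumption \ref{aU} holds and $\bar\lambda_n(2)=0$. By Theorem \ref{main}(ii), the limit of $T_{U,n}$ is $N(0,2)$ and not $N(0,1)$. The critical value \eqref{crit} adapts to the scale, whereas a standard normal critical value does not.

\subsubsection{The Bias}
Along the sequence $n=m^2$, take $b=2$ and $R=\lfloor m^{5/2}\rfloor$, so that $\sigma_n=1$. The expression in U-(i) is at most $16Rm^{-3}\to0$, and U-(ii) holds with $C=2^8$. However, $m\Xb^2\to_d\chi_1^2$, and so
\[
\beta_n=\frac{\sqrt R}{m}\cdot\frac{m\Xb^2}{1-\Xb^2}\to_P\infty.
\]
By \eqref{size}, the test rejects the true hypothesis with probability tending to one. The original argument fails where it bounds the average mixed moment of four distinct observations by a multiple of $\bar\lambda_n(4)$. Four observations that form two independent pairs have $c_n(B)=0$, but their mixed moment need not vanish.

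\subsubsection{The Restriction to $c>0$}
This restriction replaces $c_{\tau,\alpha}$ by $\max\{c_{\tau,\alpha},0\}$. By Step 3 of the proof below, it leaves part (i) unchanged and replaces $z_\alpha$ in \eqref{size} by $\max\{z_\alpha,0\}$. It is thus immaterial for $\alpha\le1/2$. For $\alpha>1/2$ and $\beta_n\to_P0$, it would make the U-type rejection probability tend to $1/2$ instead of $\alpha$.

\section{Conclusion}

Once the data are standardized by their own mean and covariance, the limit theory of randomized subsampling is a question about sampling from a finite population, and one coupling answers it. The dependence in the data matters only for the invertibility of $\hat\Sigma$ and the size of $\Xb-\mu_0$. This view shortens the proof and also identifies when the U-type test is valid. Song's higher-order comparison of the two tests is a separate result and is not addressed here.

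\section{Appendix: Mathematical Proofs}

Besides textbook inequalities, we use two standard facts. The first is Lyapunov's central limit theorem: if $\xi_{n,1},\dots,\xi_{n,N_n}$ are i.i.d. with mean zero, identity covariance and fourth moments bounded in $n$, and $N_n\to\infty$, then $N_n^{-1/2}\sum_k\xi_{n,k}\to_dN(0,I)$. The second is P\'olya's theorem: CDFs that converge pointwise to a continuous CDF converge uniformly.

Let $J_1,\dots,J_b$ be i.i.d. uniform on $[n]$, $n\ge2$. Given these, choose $A$ uniformly among the $b$-element subsets of $[n]$ that contain them.

\begin{lemma}\label{couple}
The set $A$ is uniform among all $b$-element subsets of $[n]$. For any vectors $f_1,\dots,f_n$, the sums $F=\sum_{i\in A}f_i$ and $F^*=\sum_{k=1}^bf_{J_k}$ satisfy
\[
\E[F^*|A]=F\quad\text{and}\quad\E\|F^*-F\|^2\le\frac{b^2v}{n},
\quad\text{where } v=\frac1n\sum_{i=1}^n\|f_i\|^2.
\]
\end{lemma}

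\noindent\textbf{Proof:} The law of $(J_1,\dots,J_b,A)$ is invariant under relabeling $[n]$. Hence $A$ is uniform and, given $A$, each $J_k$ is uniform on $A$. This gives $\E[F^*|A]=F$.

Centering the $f_i$ leaves $F^*-F$ unchanged and does not increase $v$, so assume $\sum_if_i=0$. Then $\sum_{i\ne j}f_i'f_j=-nv$, and Pythagoras' identity gives
\[
\E\|F^*-F\|^2=\E\|F^*\|^2-\E\|F\|^2=bv-\Big(bv-\frac{b(b-1)v}{n-1}\Big)\le\frac{b^2v}n.\quad\blacksquare
\]
\medskip

Now consider nonrandom vectors $y_1,\dots,y_n\in\mathbf R^d$, which may change with $n$, such that
\begin{equation}\label{pop}
\frac1n\sum_iy_i=0,\qquad\frac1n\sum_iy_iy_i'=I_d,\qquad\frac1n\sum_i\|y_i\|^8\le K
\end{equation}
for a fixed $K$. Define
\[
W=\frac1{\sqrt b}\sum_{i\in A}y_i,\qquad D=\frac1b\sum_{i\in A}\|y_i\|^2,\qquad
U=\frac{\|W\|^2-D}{d}=\frac1{db}\sum_{i,j\in A:\,i\ne j}y_i'y_j.
\]
Let $(W_r,U_r)$ be the same quantities for the set $A_r$, and put
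\[
V_n=\frac1{\sqrt R}\sum_{r=1}^RW_r,\qquad Q_n=\frac1{\sqrt R}\sum_{r=1}^RU_r.
\]

\begin{lemma}\label{clt}
Suppose that \eqref{pop} holds. Then $\E\|V_n\|^2\le d$. Moreover:

(i) If $Rb\to\infty$ and $b/n\to0$, then $V_n\to_dN(0,I_d)$.

(ii) If $R\to\infty$, $b\ge2$ and $\sqrt R\,b/n\to0$, then $Q_n/\sigma_n\to_dN(0,1)$.
\end{lemma}

\noindent\textbf{Proof:} A star denotes the same statistic computed from the independent draws $y_{J_1},\dots,y_{J_b}$. Lemma \ref{couple}, with $f_i=y_i$ and with $f_i=\|y_i\|^2$, gives
\begin{gather}
W=\E[W^*|A],\qquad D=\E[D^*|A],\label{cond}\\
\E\|W-W^*\|^2\le db/n,\qquad\E(D-D^*)^2\le\sqrt K/n.\label{close}
\end{gather}
In particular, $\E W=0$ and $\E\|V_n\|^2=\E\|W\|^2\le\E\|W^*\|^2=d$.

(i) Couple the $R$ subsamples independently. The differences $W_r-W_r^*$ are i.i.d. with mean zero, so $\E\|V_n-V_n^*\|^2\le db/n\to0$. Since $V_n^*$ is a normalized sum of $Rb$ independent draws from $y_1,\dots,y_n$, Lyapunov's theorem applies to it.

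(ii) We first bound the moments. Expand the eighth power of a coordinate of $\sum_ky_{J_k}$. A term in which some index $k$ occurs exactly once has mean zero. The other terms involve at most four indices, so there are at most $4^8b^4$ of them, and each has mean at most $K$ by H\"older's inequality. Thus $\E\|W^*\|^8=O(1)$. Also $\E(D^*)^4\le K$ by Jensen's inequality. By \eqref{cond} and Jensen's inequality, the same bounds hold for $W$ and $D$. Hence $U$ and $U^*$ are bounded in $L^4$.

Next, \eqref{close} and the Cauchy--Schwarz inequality give
\[
d\,\E|U-U^*|\le\E\big[\|W-W^*\|(\|W\|+\|W^*\|)\big]+\E|D-D^*|\to0.
\]
Together with the $L^4$ bound, this shows that $U-U^*\to0$ in $L^2$. Now $U^*=2(db)^{-1}\sum_{k<l}y_{J_k}'y_{J_l}$, and the $b(b-1)/2$ summands are uncorrelated with mean zero and variance $d$. Therefore $\mathrm{Var}(U^*)=\sigma_n^2$ and $\mathrm{Var}(U)=\sigma_n^2+o(1)$.

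Lyapunov's theorem for $U_1,\dots,U_R$ now yields $(Q_n-\sqrt R\,\E U)/\sigma_n\to_dN(0,1)$. Finally, $\sum_{i\ne j}y_i'y_j=-nd$ gives $\sqrt R\,\E U=-\sqrt R\,(b-1)/(n-1)\to0$. $\blacksquare$
\medskip

We turn to the data. Let
\[
Y_i=\hat\Sigma^{-1/2}(X_i-\Xb),\qquad\delta_n=\hat\Sigma^{-1/2}(\Xb-\mu_0).
\]

\begin{lemma}\label{data}
(i) Suppose that Assumption \ref{amom} holds and $\rho_n\to0$. Then $\hat\Sigma$ is invertible with probability tending to one, $\|\delta_n\|^2=O_P(\rho_n)$, and $n^{-1}\sum_i\|Y_i\|^8=O_P(1)$.

(ii) Assumption \ref{aU} implies $\sqrt R\,b/n\to0$ and $b\rho_n\to0$.
\end{lemma}

\noindent\textbf{Proof:} (i) For a monomial $f$ of degree one or two, the conditional variances of the $f(X_i)$ are uniformly bounded. The definition of $\lambda_n(2)$ then gives
\[
\E\Big[\mathrm{Var}\Big(\frac1n\sum_if(X_i)\Big|\mathcal C_n\Big)\Big]=O(\rho_n).
\]
By Chebyshev's inequality, $\Xb-\mu_0$ and $n^{-1}\sum_iX_iX_i'-\Sigma_n-\mu_0\mu_0'$ are $O_P(\sqrt{\rho_n})$. As $\mu_0$ is bounded, $\hat\Sigma-\Sigma_n\to_P0$, so the eigenvalues of $\hat\Sigma$ exceed $c/2$ with probability tending to one. It remains to note that $n^{-1}\sum_i\|X_i-\Xb\|^8\le2^8n^{-1}\sum_i\|X_i\|^8=O_P(1)$ by Markov's inequality.

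(ii) By U-(i), $\sqrt R\,b/n\to0$ and $\bar\lambda_n(4)\to0$. Put $c_{ij}=c_n(\{i\},\{j\})\in[0,1]$ for $i\ne j$, and $c_{ii}=1$. Any partition of four distinct indices $\{i,j,k,l\}$ separates $i$ from one of the others, so $c_n(\{i,j,k,l\})\ge c_{ij}c_{ik}c_{il}$. At most a fraction $6/n$ of all quadruples have a repeated index. Averaging over quadruples and using Jensen's inequality, we get
\[
\lambda_n(4)+\frac6n\ge\frac1n\sum_i\Big(\frac1n\sum_jc_{ij}\Big)^3\ge\lambda_n(2)^3.
\]
Taking expectations shows that $\bar\lambda_n(2)\to0$. By U-(ii), $(b\bar\lambda_n(2))^2\le C\bar\lambda_n(2)\to0$. $\blacksquare$
\medskip

\noindent\textbf{Proof of Theorem \ref{main}:} For a continuous CDF $G$, write $\xi_n\Rightarrow G$ if
\[
\sup_t|P\{\xi_n\le t|\Z\}-G(t)|\to_P0.
\]
This property survives the addition of a term $\eta_n=o_P(1)$. Indeed, for every $\varepsilon>0$, the supremum grows by at most $P\{|\eta_n|>\varepsilon|\Z\}+\sup_t\{G(t+\varepsilon)-G(t)\}$.

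By M-(i) in part (i), and by Lemma \ref{data}(ii) in part (ii), we have $\rho_n\to0$ and the rate conditions of Lemma \ref{clt}. From now on, $V_n$ and $Q_n$ are computed with $y_i=Y_i$.
\medskip

\noindent\textsc{Step 1: The statistics at the sample mean.} For fixed $K$, the CDFs of $\|V_n\|^2/d$ and $Q_n/\sigma_n$ in the respective parts of Lemma \ref{clt} converge uniformly in $t$ and over all arrays satisfying \eqref{pop}. Otherwise, a subsequence of offending arrays would contradict that lemma and P\'olya's theorem. When $\hat\Sigma$ is invertible, the $Y_i$ satisfy the two equalities in \eqref{pop} exactly. By Lemma \ref{data}(i), they satisfy the inequality with probability arbitrarily close to one for large $K$ and $n$. Conditioning on $\Z$, we obtain $V_n=O_P(1)$ and, in parts (i) and (ii) respectively,
\begin{equation}\label{centered}
S_{M,n}(\Xb;\bpi)=\|V_n\|^2/d\Rightarrow G_0,\qquad
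S_{U,n}(\Xb;\bpi)/\sigma_n=Q_n/\sigma_n\Rightarrow\Phi.
\end{equation}

\noindent\textsc{Step 2: The statistics at the true mean.} Substituting $\hat\Sigma^{-1/2}(X_i-\mu_0)=Y_i+\delta_n$ gives the identities
\[
T_{M,n}=\frac{\|V_n+\sqrt{Rb}\,\delta_n\|^2}{d}-\frac{Rb}n,\qquad
T_{U,n}=Q_n+\beta_n+\frac{2(b-1)}{d\sqrt b}\,\delta_n'V_n-\frac{\sqrt R\,(b-1)}n.
\]
Recall that $\|\delta_n\|^2=O_P(\rho_n)$. In part (i), $Rb\rho_n\to0$, so $T_{M,n}=\|V_n\|^2/d+o_P(1)\Rightarrow G_0$. In part (ii), $b\rho_n\to0$ and $\sqrt R\,b/n\to0$, so
\[
(T_{U,n}-\beta_n)/\sigma_n=Q_n/\sigma_n+o_P(1)\Rightarrow\Phi.
\]
This is \eqref{law}, because $\beta_n$ is $\Z$-measurable.
\medskip

\noindent\textsc{Step 3: The critical values.} Let $\hat G$ be the empirical CDF of the $L$ simulated copies of either statistic in \eqref{centered}, and let $G$ be the corresponding limit. Given $\Z$, the variable $\hat G(t)$ is unbiased for the conditional CDF and has variance at most $1/L$. Hence $\hat G(t)\to_PG(t)$ for each $t$. Since $G$ is strictly increasing at its $1-\alpha$ quantile, taking $t$ on either side of that quantile gives
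\[
c_{M,\alpha}\to_Pq_\alpha=G_0^{-1}(1-\alpha),\qquad c_{U,\alpha}/\sigma_n\to_Pz_\alpha.
\]
By Step 2, the same argument applies if $c_{M,\alpha}$ is simulated at $\mu_0$.

In part (i), it follows that $T_{M,n}-c_{M,\alpha}+q_\alpha\Rightarrow G_0$, so $P\{T_{M,n}>c_{M,\alpha}|\Z\}\to_P\alpha$. In part (ii), $(T_{U,n}-\beta_n-c_{U,\alpha})/\sigma_n+z_\alpha\Rightarrow\Phi$, and the test rejects exactly when this variable exceeds $z_\alpha-\beta_n/\sigma_n$. Thus
\[
P\{T_{U,n}>c_{U,\alpha}|\Z\}=1-\Phi(z_\alpha-\beta_n/\sigma_n)+o_P(1).
\]
Taking expectations, by bounded convergence, completes part (i) and gives \eqref{size}.

Finally, $\beta_n\ge0$, the sequence $\sigma_n$ is bounded away from zero and infinity, and $\Phi$ is strictly increasing and uniformly continuous. So \eqref{law} and \eqref{size} show that each statement in \eqref{valid} is equivalent to $\beta_n\to_P0$. The sufficient condition follows from $\beta_n=O_P(\sqrt R\,b\rho_n)$. $\blacksquare$

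\end{document}
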